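\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\vol}{vol}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\F}{\mathcal F_K}
\newcommand{\Sr}{\mathcal S}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pol}{\mathcal P}
\newcommand{\nall}{n_{\rm all}}
\newcommand{\none}{n_{\rm one}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Interp}{\mathrm{Interp}}

\title{The Exact Cost of Near-Optimal Region Identification in Continuous
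Simulation Optimization:\\ Sharp Constants and Hierarchical Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A simulation study that feeds a later decision should report every design whose
expected performance is within a tolerance of the best. Zheng, Wang, Wang and Ng
recently showed that doing so for all tolerances up to $T$, with error $\eta$,
takes $\eta^{-(2+d/\nu)}\min\{1,KT^{d/\alpha}\}$ evaluations up to logarithmic
factors, provided that $\alpha>\nu$. Here $d$ is the dimension, $\nu$ is the
Mat\'ern smoothness, and $(K,\alpha)$ are covering parameters of the near-optimal
sets. We close the logarithmic gap and find the leading constant. At error
probability $\delta$, the complexity is of order exactly
$\eta^{-(2+d/\nu)}\min\{1,KT^{d/\alpha}\}\log(1/\delta)$ throughout their parameter
range. A single tolerance fixed in advance already has this cost, which raises
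the known lower bound by a power of $\eta^{-1}$. For every $\alpha$ and $\nu$, and
all but countably many $T$, the complexity divided by
$\eta^{-(2+d/\nu)}\log(1/\delta)$ converges as $\eta,\delta\to0$. The limit is a
closed-form constant times the largest norm-weighted volume of an acceptable
region in the class. The upper bounds rest on a sampling scheme that treats
local interpolation residuals as a sparse signal.

\section{Introduction}\label{sec:intro}

The best design found by a simulation model is often not the one that gets
implemented. A warehouse operator may simulate the fill rate of an inventory
policy, and then choose among the policies with nearly the best fill rate
according to supplier terms that the model ignores. If $f$ is the expected
response on the design space $\X\subset\R^d$ and $f^\star$ is its maximum, the
operator needs the acceptable region
\[
 \Sr_\tau=\{x\in\X:f^\star-f(x)<\tau\},
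\]
and may want to settle the tolerance $\tau$ after the study.

For finitely many designs and one tolerance, this is the problem of finding all
good arms \citep{mason2020}. Kernel methods for level sets allow a threshold tied
to the unknown maximum \citep{gotovos2013,mason2022}. \citet{zheng2026} formulated
the continuous problem for all $\tau\le T$ at once, and theirs are the best
minimax bounds that we know of. They assume that $f$ lies in a Mat\'ern ball of
radius $B$ and smoothness $\nu$, and that the designs with gap at most $u$ can be
covered by $K$ balls of radius proportional to $u^{1/\alpha}$. Put $p=2+d/\nu$ and
$V=\min\{1,KT^{d/\alpha}\}$. For $\alpha>\nu$, large $K$ and small $T$, their
Theorem~3.1 and Corollary~5.1 bound the number $\nall$ of evaluations needed for
error $\eta\le T/128$ and error probability $\delta$ by
\begin{equation}\label{eq:known}
 c\,\eta^{-p}V\log\frac1\delta\ \le\ \nall\ \le\
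 C\eta^{-p}V\Bigl[\log\frac2{\eta\delta}\Bigr]^{3+3d/(2\nu)} .
\end{equation}
For one tolerance their lower bound has the smaller exponent $2+(d-1)/\nu$, and
they leave matching bounds open. The condition $\alpha>\nu$ also excludes a
common case, namely quadratic peaks ($\alpha=2$) with the Mat\'ern-$5/2$ kernel.
We address two questions.
\begin{itemize}
\item[Q1:] \textit{Is any logarithm of $\eta^{-1}$ needed, and does fixing the
tolerance in advance lower the worst-case cost?}
\item[Q2:] \textit{What is the leading constant, and which geometric quantity
governs it when $\alpha$ and $\nu$ are arbitrary?}
\end{itemize}

Our answers come from one observation. At accuracy $\eta$ the domain consists of
order $\eta^{-d/\nu}$ resolution cells, and a confidence band that holds on all of
them pays for a union bound. However, the norm constraint allows only a bounded
number of cells to hold a feature of height $\eta$ that is invisible at the next
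coarser resolution. Locating these cells is a sparse search problem, for which
sequential sampling avoids the union bound. Our procedure, Hierarchical Adaptive
Residual Pruning (HARP), runs this search at every resolution. We obtain the
following results.

\begin{enumerate}
\item \textbf{Exact order (Q1).} Throughout the range of~\eqref{eq:known},
$\nall\asymp\eta^{-p}V\log(1/\delta)$. The same formula holds for $\alpha=2$, and
for every even $\alpha$, at any smoothness, once
$\eta^{d/\nu}\log(2K)\le T^{d/\alpha}$ (Corollary~\ref{cor:order}).

\item \textbf{One tolerance costs as much as all of them (Q1).} For $\alpha>\nu$
the full lower bound holds at the single tolerance $T$, even if the optimal design
and its value are revealed (Theorem~\ref{thm:lower-order}). This settles the
minimax order of the single-tolerance problem in that regime.

\item \textbf{Exact constant for all $\alpha$ and $\nu$ (Q2).} Suppose that the
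boundary of $\X$ has volume zero, and let $\sigma^2$ be the noise variance. For
every $K$ and all but countably many $T$, as $\eta,\delta\to0$ at any relative
speed,
\[
 \frac{\nall}{\sigma^2(2/\eta)^{p}\log(1/\delta)}\ \longrightarrow\
 \kappa\,\sup_{f}\,\bigl(B^2-\|f\|_k^2\bigr)^{d/(2\nu)}\vol\bigl(\Sr_T(f)\bigr).
\]
The supremum is over the covering class, $\|f\|_k$ is the Mat\'ern norm, and
$\kappa$ is given in closed form by~\eqref{eq:kappa} (Theorem~\ref{thm:exact}). We
evaluate the supremum asymptotically for $\alpha>\nu$. For $\alpha<\nu$ it need
not be of order $V$ (Example~\ref{ex:noneven}).

\item \textbf{Uniform estimation with sequential designs.} Along the way we
determine, with its constant, the cost of estimating a function in a Mat\'ern
ball uniformly on a compact set (Theorem~\ref{thm:supnorm}).
\end{enumerate}

Several ingredients come from earlier work. The formulation and the power-function
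baseline are those of \citet{zheng2026}, and bump alternatives in Mat\'ern balls
were used by \citet{scarlett2017}. Our halving routine adapts median elimination
\citep{evendar2006,kalyan2010}. \citet{malloy2014} showed that sequential tests
replace the logarithm of the dimension by that of the sparsity in support
recovery, and \citet{wang2018} combined elimination with local polynomials. For
non-sequential observations, exact sup-norm constants were found by
\citet{korostelev1993} and \citet{donoho1994} on H\"older classes. The extremal
Sobolev kernel that we use appears in \citet{tsybakov1998} and
\citet{klemela2001}. For sequential designs in one dimension, \citet{bull2013}
gave a sup-norm lower bound on Besov balls that fixed designs attain up to a
logarithm. \citet{ma2026} give matching bounds without logarithms for a different
criterion, cumulative regret, when $\nu<2$.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} states the lower
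bounds, Section~\ref{sec:alg} describes HARP, and Section~\ref{sec:upper} gives the
matching upper bounds. Section~\ref{sec:concl} discusses what remains open. Proofs
are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Simulation Model and Valid Procedures}

We adopt the model of \citet{zheng2026}. The design space $\X\subset\R^d$ is
compact with nonempty interior. A procedure chooses $x_t\in\X$ from the past data,
possibly at random, and sees $y_t=f(x_t)+\varepsilon_t$ with independent
$N(0,\sigma^2)$ errors. Our upper bounds use only that the errors are conditionally
centered and sub-Gaussian with variance proxy $\sigma^2$. Write
\[
 \Delta_f=f^\star-f,\qquad \Sr_u(f)=\{x\in\X:\Delta_f(x)<u\},\qquad
 \Sr_{u+}(f)=\{x\in\X:\Delta_f(x)\le u\}.
\]
Let $\Nc(A,r)$ be the least number of closed Euclidean balls of radius $r$ that
cover $A$. For fixed $B,c_\rho,u_0,\alpha>0$ and an integer $K\ge1$, the covering
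class is
\[
 \F=\bigl\{f:\ \|f\|_k\le B,\ \
 \Nc(\Sr_{u+}(f),c_\rho u^{1/\alpha})\le K\text{ for }0<u\le u_0\bigr\},
\]
with the norm defined below. We assume that $\F$ is nonempty. Inner and outer sets
are correct at tolerance $\tau$ if
\begin{equation}\label{eq:guarantee}
 I_\tau\subseteq\Sr_\tau(f)\subseteq O_\tau,\qquad
 O_\tau\setminus I_\tau\subseteq\{x:|\Delta_f(x)-\tau|\le\eta\}.
\end{equation}
Let $\nall(\eta,T,\delta)$ be the least deterministic budget with which some
procedure, for every $f\in\F$, achieves~\eqref{eq:guarantee} simultaneously for all
$0\le\tau\le T$ with probability at least $1-\delta$. Define $\none(\eta,T,\delta)$
in the same way with only $\tau=T$ required. Thus $\none\le\nall$.

All our procedures end with the same rule. If $\Sr_T(f)\subseteq A\subseteq\X$ and
$|\widehat\Delta-\Delta_f|\le\eta/2$ on $A$, then by the triangle inequality
\begin{equation}\label{eq:output}
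 I_\tau=\{x\in A:\widehat\Delta(x)<\tau-\eta/2\},\qquad
 O_\tau=\{x\in A:\widehat\Delta(x)<\tau+\eta/2\}
\end{equation}
satisfy~\eqref{eq:guarantee} for all $\tau\le T$.

Unless we say otherwise, constants $c,C$ and those implied by $\asymp$ depend only
on $\X$, the kernel, and $B,\sigma,c_\rho,u_0,\alpha$.

\subsection{Mat\'ern Smoothness and Local Interpolation}\label{sec:smooth}

Let $s=\nu+d/2$ and $\widehat F(\omega)=\int F(x)e^{-i\omega^\top x}dx$. The
normalized Mat\'ern kernel with length scale $\ell$ has Fourier transform
\[
 \widehat k(\omega)=c_k\bigl(2\nu/\ell^2+|\omega|^2\bigr)^{-s},\qquad
 c_k=(4\pi)^{d/2}(2\nu/\ell^2)^\nu\,\Gamma(s)/\Gamma(\nu).
\]
Its reproducing kernel Hilbert space on $\R^d$ is $\HH=H^s(\R^d)$, with
$\|F\|_\HH^2=(2\pi)^{-d}\int|\widehat F|^2/\widehat k$. The norm $\|f\|_k$ of a
function on $\X$ is the least $\HH$-norm of an extension
\citep[Chapter~10]{wendland2004}, and we identify $f$ with its extension of least
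norm. Balls of this norm are uniformly bounded and equicontinuous. Put
$|F|_s^2=(2\pi)^{-d}\int|\omega|^{2s}|\widehat F|^2$, so that
$|F|_s^2\le c_k\|F\|_\HH^2$. A change of variables gives, for $0<h\le1$,
\begin{equation}\label{eq:scaling}
 \Bigl\|F\Bigl(\frac{\cdot-z}{h}\Bigr)\Bigr\|_\HH^2
 =\frac{h^{-2\nu}}{c_k(2\pi)^{d}}\int\Bigl(\frac{2\nu h^2}{\ell^2}+|\omega|^2\Bigr)^s
 |\widehat F(\omega)|^2d\omega\ \le\ h^{-2\nu}\|F\|_\HH^2 .
\end{equation}

Let $\Pol$ be the polynomials of degree less than $s$, and let $D=\dim\Pol$. For a
closed cube $Q$, put $e(Q)=\min_{P\in\Pol}\sup_Q|f-P|$. The next standard estimate
is the source of sparsity, because it bounds a sum over cubes.

\begin{lemma}\label{lem:local}
If $\|f\|_k\le B$, then $\sum_Qe(Q)^2\le Cr^{2\nu}$ for every $r>0$ and every family
of cubes of side $r$ with disjoint interiors.
\end{lemma}

For a cube $Q$ meeting $\X$, take a basis of the restrictions of $\Pol$ to
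$Q\cap\X$. Choose nodes $Z_Q\subseteq Q\cap\X$ that maximize the absolute
Vandermonde determinant of this basis (Fekete points). Then $|Z_Q|\le D$, and by
Cramer's rule the Lagrange functions satisfy $|\pi_{Q,z}|\le1$ on $Q\cap\X$. The
interpolant $\Pi_Qf=\sum_{z\in Z_Q}f(z)\pi_{Q,z}$ reproduces $\Pol$ there, so
\begin{equation}\label{eq:lebesgue}
 |f-\Pi_Qf|\le(1+D)\,e(Q)\quad\text{on }Q\cap\X .
\end{equation}

\subsection{The Kernel Constant and the Weighted Volume}

Let $v_d$ be the volume of the unit ball, and recall that $p=2+d/\nu$. Define
\begin{equation}\label{eq:kappa}
 \theta=\frac d{2\nu+d},\qquad
 \phi_0=\frac{v_d}{(2\pi)^d}\,\frac{\pi\theta}{\sin\pi\theta},\qquad
 \kappa=\frac{2\phi_0}{1-\theta}\Bigl(\frac{c_k\phi_0}{\theta}\Bigr)^{d/(2\nu)} .
\end{equation}
For example, $\kappa=4/\ell$ when $d=1$ and $\nu=1/2$. Our exact results are stated
in terms of
\[
 N_*(a,\delta)=\kappa\sigma^2a^{-p}\log\frac1\delta,\qquad
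 W_K(T)=\sup_{f\in\F}\bigl(B^2-\|f\|_k^2\bigr)^{d/(2\nu)}\vol\bigl(\Sr_T(f)\bigr).
\]
The function $W_K$ is bounded and nondecreasing, and $W_K(T+)$ denotes its right
limit. It is positive for large $K$ whenever $\alpha>\nu$ or $\alpha\ge2$. To see
this, take a small multiple of $-|x-x^\star|^\alpha$ or of $-|x-x^\star|^2$,
respectively, with $x^\star$ an interior point, and apply Lemma~\ref{lem:power}.

\section{Lower Bounds on the Cost of Region Learning}\label{sec:lower}

To keep track of constants, we let a bump range over a continuum of positions and
give it either sign. Let $P_f$ be the law of the data and the output under $f$, and
put
\[
 \lambda(\delta)=\Bigl(\sqrt{1+2\log(1/(2\delta))}-1\Bigr)^2 .
\]
Then $\lambda(\delta)\sim2\log(1/\delta)$ as $\delta\to0$, and
$\lambda(\delta)\ge c\log(1/\delta)$ for $\delta\le1/10$.

\begin{lemma}\label{lem:test}
Let $f$ be continuous, $\psi\in C_c^\infty(\R^d)$ nonzero, $U\subseteq\X$ a Borel
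set, and $\delta<1/2$. Suppose that a procedure with budget $n$ has, for each
$z\in U$, an event $E_z$ with $P_{f+\psi(\cdot-z)}(E_z)\ge1-\delta$ and
$P_{f-\psi(\cdot-z)}(E_z)\le\delta$. Then
\[
 n\ge\sigma^2\lambda(\delta)\vol(U)/\|\psi\|_{L^2}^2 .
\]
Such events exist if $\psi(0)>\eta/2$, both functions $f\pm\psi(\cdot-z)$ have
maximum $f^\star$ on $\X$, and under each of them~\eqref{eq:guarantee} holds at
$\tau_z=\Delta_f(z)+\psi(0)$ with probability at least $1-\delta$.
\end{lemma}

The hardest bump has the least $L^2$ norm for its height and its Mat\'ern norm. A
narrow bump is almost orthogonal to a fixed baseline $f$, so its squared Mat\'ern
norm can be nearly $B^2-\|f\|_k^2$. This explains the weight in $W_K$.

\begin{theorem}[Lower bound with the exact constant]\label{thm:lower-exact}
For all $\alpha,\nu,T>0$ and $K\ge1$,
\[
 \liminf_{\eta,\delta\to0}\frac{\nall(\eta,T,\delta)}{N_*(\eta/2,\delta)}\ \ge\ W_K(T).
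\]
\end{theorem}

The next bound is uniform in all parameters. When $\alpha>\nu$, its baseline has a
plateau at gap $T-\eta$, so one tolerance detects bumps throughout a
$d$-dimensional set.

\begin{theorem}[Uniform lower bound]\label{thm:lower-order}
Suppose that $\alpha>\nu$ or that $\alpha$ is an even integer. There are constants
$K_0\ge2$, $0<T_0\le\min\{1,u_0/2\}$ and $c>0$ such that, for $K\ge K_0$,
$0<T\le T_0$, $0<\eta\le\min\{T/5,T^{\nu/\alpha}\}$ and $0<\delta\le1/10$,
\[
 \nall(\eta,T,\delta)\ge c\,\eta^{-p}\min\{1,KT^{d/\alpha}\}\log(1/\delta).
\]
If $\alpha>\nu$, the same bound holds for $\none(\eta,T,\delta)$. Both bounds apply
to procedures that are told the maximizer and the maximum value.
\end{theorem}

For $\alpha>\nu$ the restriction $\eta\le T^{\nu/\alpha}$ follows from $\eta\le T/5$.

\section{Hierarchical Adaptive Residual Pruning (HARP)}\label{sec:alg}

HARP is a phased elimination scheme built on a subroutine $\Fit(A,a,\delta)$. With
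probability at least $1-\delta$, this subroutine estimates $f$ to within $a$
everywhere on $A$. All the savings over~\eqref{eq:known} arise inside it. Every
step below uses fresh evaluations.

\begin{algo}[HARP]\label{alg:harp}
The inputs are $\eta\le1$, $T$ and $\delta$.
\begin{enumerate}
\item Put $a_j=2^j\eta/4$. Let $j_0$ be the largest $j$ with $a_j\le1$, and set
$A_{j_0}=\X$.
\item For $j=j_0,\dots,0$, compute $\widehat f_j=\Fit(A_j,a_j,2^{-j-1}\delta)$ and set
\[
 \widehat\Delta_j=\sup\nolimits_{A_j}\widehat f_j-\widehat f_j,\qquad
 A_{j-1}=\{x\in A_j:\widehat\Delta_j(x)<T+3a_j\}.
\]
\item Return the sets~\eqref{eq:output} with $A=A_0$ and
$\widehat\Delta=\widehat\Delta_0$.
\end{enumerate}
\end{algo}

\paragraph{Pruning a sparse vector.}
Suppose that any coordinate of an unknown $\xi\in\R^m$ can be observed repeatedly,
with conditionally sub-Gaussian noise of variance proxy $v^2$.

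\begin{algo}[Halving]\label{alg:halve}
The inputs are an accuracy $t>0$, an integer $q\ge1$ and $\delta\le1/2$. All
coordinates start as survivors. In round $i=1,2,\dots$:
\begin{enumerate}
\item Observe each survivor $\lceil32v^2t^{-2}\log(2^{i+4}q/\delta)\rceil$ times and
form its sample mean.
\item If there are at most $4q$ survivors, stop. Return their means, and return
zero for the other coordinates.
\item Otherwise keep the half, rounded down, with the largest absolute means.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:halve}
Algorithm~\ref{alg:halve} makes a deterministic number of observations, at most
$C(1+v^2/t^2)\,m\log(2q/\delta)$. If at most $q$ coordinates of $\xi$ exceed $t/2$ in
absolute value, its output is within $t$ of $\xi$ in every coordinate with
probability at least $1-\delta$.
\end{lemma}

\paragraph{The hierarchy of residuals.}
Fix a nonempty $A\subseteq\X$ and $r>0$. Let $\mathcal Q_l$ be the closed cubes of
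the grid $2^lr\mathbb Z^d$ that meet $A$, and let $m_l$ be their number. Each
$Q\in\mathcal Q_l$ lies in a parent $Q'\in\mathcal Q_{l+1}$. Since $\Pi_Q$ reproduces
polynomials,
\begin{equation}\label{eq:residual}
 \Pi_Qf=\Pi_{Q'}f+\sum_{z\in Z_Q}\xi_{Q,z}\pi_{Q,z}\quad\text{on }Q\cap\X,
 \qquad \xi_{Q,z}=f(z)-\Pi_{Q'}f(z).
\end{equation}
The residual $\xi_{Q,z}$ combines at most $D+1$ values of $f$ with coefficients in
$[-1,1]$. One observation of it therefore takes at most $D+1$ evaluations and has
$v^2=(D+1)\sigma^2$. A parent has at most $2^d$ children, so~\eqref{eq:lebesgue} and
Lemma~\ref{lem:local} give a constant $C_1$ with
\begin{equation}\label{eq:energy}
 \sum_{Q\in\mathcal Q_l}\sum_{z\in Z_Q}\xi_{Q,z}^2\le C_1(2^lr)^{2\nu}.
\end{equation}

\begin{algo}[$\Interp(A,r,a,\delta)$]\label{alg:interp}
Choose the depth $L\ge0$ that minimizes the cost of the following steps. This cost
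is known before sampling.
\begin{enumerate}
\item Estimate $f$ at each node of each cube of $\mathcal Q_L$ by the mean of
$\lceil8D^2\sigma^2a^{-2}\log(4Dm_L/\delta)\rceil$ evaluations.
\item For each $0\le l<L$, apply Algorithm~\ref{alg:halve} to the residuals of level
$l$, with
\[
 t_l=\frac a{4D(l+1)^2},\qquad
 q_l=\bigl\lceil4C_1(2^lr)^{2\nu}t_l^{-2}\bigr\rceil,\qquad \delta_l=2^{-l-2}\delta .
\]
\item Insert the estimates into~\eqref{eq:residual}, from level $L$ downward. Return
the resulting estimate $\widehat P_Q$ of $\Pi_Qf$ for each $Q\in\mathcal Q_0$.
\end{enumerate}
\end{algo}

Finally, $\Fit(A,a,\delta)$ runs $\Interp(A,c_2a^{1/\nu},a/2,\delta)$ and returns
$\widehat f(x)=\widehat P_Q(x)$, where $Q$ is the first cube of $\mathcal Q_0$ that
contains $x$. By Lemma~\ref{lem:local}, we can fix $c_2\le1$ so that
$(1+D)e(Q)\le a/2$ for all cubes of side $c_2a^{1/\nu}$.

\section{Theoretical Guarantees for Region Learning}\label{sec:upper}

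\subsection{Evaluation Complexity without Extra Logarithms}

For $M\ge0$ and $J\ge1$, say that $A$ has \emph{profile $(M,J)$ at scale $r$} if
\[
 \Nc(A,tr)\le Mt^{-1/2}+J\qquad\text{for all }t\ge1 .
\]
Changing the scale by a constant factor changes $M$ and $J$ by at most constant
factors.

\begin{proposition}\label{prop:fit}
Let $\|f\|_k\le B$, $0<a\le1$ and $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, $\Interp(A,r,a,\delta)$ achieves
$|\widehat P_Q-\Pi_Qf|\le a$ on $Q\cap\X$ for all $Q\in\mathcal Q_0$. If $A$ has
profile $(M,J)$ at scale $r$, its cost is at most
\[
 Ca^{-2}\Bigl[M\log\frac{2+r^\nu/a}{\delta}+J\log\frac J\delta\Bigr].
\]
\item[(b)] With probability at least $1-\delta$, $\Fit(A,a,\delta)$ achieves
$\sup_A|\widehat f-f|\le a$. If $A$ has profile $(M,J)$ at scale $a^{1/\nu}$, its
cost is at most $Ca^{-2}[M\log(1/\delta)+J\log(J/\delta)]$.
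\end{enumerate}
\end{proposition}

No factor $\log M$ appears. Summing over the phases of HARP gives a bound that
holds for every geometry.

\begin{theorem}[Uniform upper bound]\label{thm:upper-order}
For all $\alpha,\nu>0$, $K\ge1$, $0<\eta\le T\le\min\{1,u_0/2\}$ and $0<\delta\le1/2$,
\begin{equation}\label{eq:upper}
 \nall(\eta,T,\delta)\le C\min\Bigl\{\eta^{-p}\log\frac1\delta,\ \
 KT^{d/\alpha}\eta^{-p}\log\frac1\delta+K\eta^{-2}\log\frac K\delta\Bigr\}.
\end{equation}
With probability at least $1-\delta$, HARP returns correct sets within this budget.
It does not use $K,\alpha,c_\rho$ or $u_0$.
\end{theorem}

\begin{corollary}[Exact order]\label{cor:order}
Let $K\ge K_0$, $0<T\le T_0$, $0<\eta\le T/5$ and $0<\delta\le1/10$. If $\alpha>\nu$,
then
\[
 \none(\eta,T,\delta)\ \asymp\ \nall(\eta,T,\delta)\ \asymp\
 \eta^{-(2+d/\nu)}\min\{1,KT^{d/\alpha}\}\log\frac1\delta .
\]
If $\alpha\le\nu$ is an even integer, the formula for $\nall$ holds provided that
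$\eta^{d/\nu}\log(2K)\le T^{d/\alpha}$.
\end{corollary}

Thus, when $\alpha>\nu$, a decision maker who postpones the choice of tolerance pays
only a constant factor in the worst case.

\subsection{The Exact Constant}

The results of this subsection use one further condition, which holds for every
convex or Lipschitz domain.

\begin{assumption}\label{as:boundary}
The boundary of $\X$ has volume zero.
\end{assumption}

For a nonempty compact $A\subseteq\X$ and $0\le b\le B$, let $n_\infty(A,b;a,\delta)$
be the least deterministic budget with which some procedure achieves
$\sup_A|\widehat f-f|\le a$, with probability at least $1-\delta$, whenever
$\|f\|_k\le b$.

\begin{theorem}[Uniform estimation]\label{thm:supnorm}
Under Assumption~\ref{as:boundary},
\[
 \lim_{a,\delta\to0}\frac{n_\infty(A,b;a,\delta)}{N_*(a,\delta)}=b^{d/\nu}\vol(A).
\]
\end{theorem}

The procedure behind this theorem has three stages. It first runs $\Interp$ on cubes
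much larger than $a^{1/\nu}$, which is cheap and is accurate on all but boundedly
many cubes. It then screens each cube for a hidden bump with a nearly optimal
linear filter. Last, it runs $\Fit$ on the few cubes that were flagged. Only the
screening contributes to the limit.

\begin{theorem}[Exact complexity of region identification]\label{thm:exact}
Under Assumption~\ref{as:boundary}, for all $\alpha,\nu,T>0$ and $K\ge1$,
\[
 W_K(T)\le\liminf_{\eta,\delta\to0}\frac{\nall(\eta,T,\delta)}{N_*(\eta/2,\delta)}
 \le\limsup_{\eta,\delta\to0}\frac{\nall(\eta,T,\delta)}{N_*(\eta/2,\delta)}\le W_K(T+).
\]
In particular, for all but countably many $T$,
\[
 \nall(\eta,T,\delta)=\bigl(\kappa W_K(T)+o(1)\bigr)\,\sigma^2
 \Bigl(\frac2\eta\Bigr)^{2+d/\nu}\log\frac1\delta .
\]
\end{theorem}

\subsection{Evaluating the Weighted Volume}

\begin{proposition}\label{prop:W}
For $T\le u_0$ we have $W_K(T)\le B^{d/\nu}v_dc_\rho^dKT^{d/\alpha}$. If $\alpha>\nu$,
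then
\[
 \lim_{K\to\infty}\ \liminf_{T\to0}\
 \frac{W_K(T)}{B^{d/\nu}v_dc_\rho^dKT^{d/\alpha}}=1 .
\]
\end{proposition}

Hence the constant in~\eqref{eq:known} becomes fully explicit. Letting
$\eta,\delta\to0$, then $T\to0$, and then $K\to\infty$, we obtain
\[
 \nall\ \sim\ \kappa\,\sigma^2B^{d/\nu}\,v_dc_\rho^d\,KT^{d/\alpha}\,
 (2/\eta)^{2+d/\nu}\log(1/\delta).
\]
For $\alpha<\nu$, the factor $KT^{d/\alpha}$ can have the wrong order.

\begin{example}\label{ex:noneven}
Let $\X=[0,1]$ and $2<\alpha<\min\{3,\nu\}$, and fix a large $K$. We show that
$W_K(T)$ is of order $T^{1/2}$ as $T\to0$, with constants depending on $K$. This is
smaller than $T^{1/\alpha}$, so the restriction to even $\alpha$ in the last part of
Corollary~\ref{cor:order} cannot simply be dropped.

A quadratic peak gives the lower bound. For the upper bound, fix
$\alpha<\alpha'<\min\{3,\nu\}$. By Sobolev embedding, $\F$ is bounded in the H\"older
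space $C^{\alpha'}$. Suppose that $\Delta_f$, $|f'|$ and $|f''|$ are all at most
$r^{\alpha'}$ at one point. Taylor's formula gives $\Delta_f\le Cr^{\alpha'}$ on an
interval of length $r$, and the covering condition gives $r\le CKr^{\alpha'/\alpha}$.
Fix $r$ so small that this is false. By equicontinuity, $[0,1]$ then splits into
boundedly many intervals, on each of which one of $\Delta_f,|f'|,|f''|$ exceeds
$r^{\alpha'}/2$. For small $T$, the set $\Sr_T(f)$ meets such an interval in length
$0$, $O(T)$ or $O(T^{1/2})$, respectively.
\end{example}

\section{Conclusions and Discussion}\label{sec:concl}

For $\alpha>\nu$, the minimax cost of region identification is of order
$\eta^{-(2+d/\nu)}\min\{1,KT^{d/\alpha}\}\log(1/\delta)$, whether one tolerance or all
tolerances up to $T$ are requested. For arbitrary $\alpha$ and $\nu$, its leading term
at high accuracy and high confidence is determined by the volume of the acceptable
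region and by the part of the norm bound that the response surface leaves unused.

Some questions are not settled here. The exact constant requires $\delta\to0$, and
at a jump of $W_K$ we have only the two bounds of Theorem~\ref{thm:exact}. For
$\alpha\le\nu$, we do not determine the single-tolerance complexity, or the uniform
dependence on $K$ and $T$ outside Corollary~\ref{cor:order}. We also count
evaluations only. The procedure that attains the exact constant uses a finite net
of the class, and a practical version of it would be of interest.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}
Appendix~\ref{app:main} proves the theorems, propositions and corollary, stating
auxiliary lemmas where they are first needed. Appendix~\ref{app:lemmas} proves all
lemmas.

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:lower-exact}}

\begin{lemma}\label{lem:bump}
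Let $b>0$ and $0<\gamma<1$. There are functions $\psi_a\in C_c^\infty(\R^d)$, $a>0$,
with $\psi_a(0)=a$ and
\[
 2/\|\psi_a\|_{L^2}^2\ge(1-\gamma)\kappa\,b^{d/\nu}a^{-p}.
\]
As $a\to0$, they tend to zero uniformly and their supports shrink to the origin.
Moreover, for each $F\in\HH$,
$\|F\pm\psi_a(\cdot-z)\|_\HH^2\to\|F\|_\HH^2+b^2$ uniformly in $z$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower-exact}]
Functions of norm $B$ contribute zero to $W_K$, so fix $f\in\F$ with $\|f\|_k<B$.
Take $\gamma\in(0,1)$ so small that $f_0=(1+\gamma)f$ has norm below $B$. Put
\[
 b=(1-\gamma)\bigl(B^2-\|f_0\|_k^2\bigr)^{1/2},\qquad a=\frac{(1+\gamma)\eta}2,\qquad
 U=\Bigl\{z\in\X:\gamma\le\Delta_f(z)\le\frac T{1+2\gamma}\Bigr\}.
\]
For $z\in U$ let $f_z^\pm=f_0\pm\psi_a(\cdot-z)$, with $\psi_a$ from
Lemma~\ref{lem:bump}. The following holds for all small $\eta$, uniformly in $z$.

First, $\|f_z^\pm\|_k\le B$. Next, on the part of $\X$ in the support of the bump we
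have $\Delta_f\ge\gamma/2$ by uniform continuity, and $|\psi_a|\le\gamma^2/2$. Hence
$|\psi_a(\cdot-z)|\le\gamma\Delta_f$ on all of $\X$, and
\[
 \Delta_f\le f_0^\star-f_z^\pm\le(1+2\gamma)\Delta_f .
\]
So $f_z^\pm$ has maximum $f_0^\star$, and $\Sr_{u+}(f_z^\pm)\subseteq\Sr_{u+}(f)$ for
every $u$. Therefore $f_z^\pm\in\F$. Finally, $\tau_z=(1+\gamma)\Delta_f(z)+a\le T$.

Lemma~\ref{lem:test}, with baseline $f_0$, now gives
\[
 \liminf_{\eta,\delta\to0}\frac{\nall(\eta,T,\delta)}{N_*(\eta/2,\delta)}
 \ge(1-\gamma)(1+\gamma)^{-p}\,b^{d/\nu}\vol(U).
\]
As $\gamma\downarrow0$, the set $U$ increases to $\{0<\Delta_f<T\}$. The maximizers
have volume zero by the covering condition, so $\vol(U)\to\vol(\Sr_T(f))$. Taking the
supremum over $f$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-order}}

The case $\alpha>\nu$ of part~(a) below is Lemma~B.1 of \citet{zheng2026}, who also
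use a version of part~(b).

\begin{lemma}\label{lem:power}
(a) If $\alpha>\nu$ or $\alpha$ is an even integer, and $x^\star\in\X$, then
$\bigl\||\cdot-x^\star|^\alpha\bigr\|_k<\infty$.
(b) A ball of radius $K^{1/d}r/(2\sqrt d)$ can be covered by $K$ balls of radius $r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower-order}]
Fix a closed ball $\overline B(x^\star,r_*)\subseteq\X$ with $r_*\le1$, and a closed
ball $\overline B(y_0,2r_0)$ inside the shell $\Sigma=\{1/2<|y|^\alpha<1\}$. If
$\alpha>\nu$, let $\chi\in C_c^\infty(\Sigma)$ take values in $[0,1]$ and equal one on
$\overline B(y_0,2r_0)$. Otherwise let $\chi=0$. Define
\[
 G(y)=|y|^\alpha+\chi(y)(1-|y|^\alpha).
\]
Then $G(0)=0$, $G\ge|y|^\alpha$, and $1/2\le G\le1$ on $\Sigma$. Put
\[
 R=\min\Bigl\{r_*,\ \frac{c_\rho K^{1/d}(T/3)^{1/\alpha}}{2\sqrt d}\Bigr\},\qquad
 \mu=TR^{-\alpha},\qquad f(x)=-(T-\eta)\,G\Bigl(\frac{x-x^\star}R\Bigr).
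\]
Since $\mu\le C\max\{T,K^{-\alpha/d}\}$, we can make $\mu$ as small as needed by the
choice of $K_0$ and $T_0$. By Lemma~\ref{lem:power}(a), the power term of $f$ has
norm at most $C\mu$. The term containing $\chi$ is present only if $\alpha>\nu$, and
by~\eqref{eq:scaling} its norm is then at most $CTR^{-\nu}\le C\mu$. We may thus
assume that $\|f\|_k\le B/2$.

Fix a smooth $\varphi$ supported in the unit ball with $0\le\varphi\le1=\varphi(0)$.
Let
\[
 h=(2\|\varphi\|_\HH\,\eta/B)^{1/\nu},\qquad \psi=\eta\,\varphi(\cdot/h),\qquad
 U=x^\star+R\,\overline B(y_0,r_0).
\]
Because $\eta\le T^{\nu/\alpha}$, we have $h\le CT^{1/\alpha}=C\mu^{1/\alpha}R\le r_0R$
for small $\mu$. By~\eqref{eq:scaling}, the functions $f_z^\pm=f\pm\psi(\cdot-z)$,
$z\in U$, have norm at most $B$. The support of $\psi(\cdot-z)$ lies in
$x^\star+R\Sigma$, where $-f\ge(T-\eta)/2\ge2\eta$. Hence
\[
 f_z^\pm(x^\star)=0,\qquad
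 -f_z^\pm(x)\ge-\frac{f(x)}2\ge\frac T3\Bigl(\frac{|x-x^\star|}R\Bigr)^\alpha .
\]
Each $f_z^\pm$ therefore has the unique maximizer $x^\star$ and maximum zero, so
revealing them gives no information. Also $\Sr_{u+}(f_z^\pm)$ lies in a ball of
radius $R(3u/T)^{1/\alpha}\le K^{1/d}c_\rho u^{1/\alpha}/(2\sqrt d)$. By
Lemma~\ref{lem:power}(b), $f_z^\pm\in\F$.

Since $G\le1$ on $\Sigma$, we have $\tau_z=\Delta_f(z)+\eta\le T$. If $\alpha>\nu$, then
$\tau_z=T$ for every $z\in U$, so correctness at $T$ alone suffices. In either case
Lemma~\ref{lem:test} bounds the budget from below by
\[
 \frac{c\,\lambda(\delta)R^d}{\eta^2h^d}
 \ge c\,\eta^{-p}\min\{1,KT^{d/\alpha}\}\log\frac1\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fit}}

\begin{proof}
(a) By a union bound, all estimates in step~1 of Algorithm~\ref{alg:interp} have
error at most $a/(2D)$, except with probability $\delta/2$. By~\eqref{eq:energy}, at
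most $q_l$ residuals of level $l$ exceed $t_l/2$ in absolute value.
Lemma~\ref{lem:halve} then shows that, at every level $l<L$, all residuals are
estimated to within $t_l$, except with probability $\sum_l\delta_l\le\delta/2$. Since
$|\pi_{Q,z}|\le1$, iterating~\eqref{eq:residual} gives
\[
 |\widehat P_Q-\Pi_Qf|\le\frac a2+D\sum_{l\ge0}t_l=\frac a2+\frac{\pi^2a}{24}<a .
\]

It suffices to bound the cost for one depth. Let $L\ge0$ be the least integer with
$2^{-L/2}M\le J$. The profile gives $m_l\le4^d(2^{-l/2}M+J)$. Thus $m_L\le CJ$, and
$m_l\le C2^{-l/2}M$ for $l<L$. Step~1 costs at most $Ca^{-2}J\log(J/\delta)$. Since
$q_l\le C(l+1)^44^{\nu l}(1+r^\nu/a)^2$, Lemma~\ref{lem:halve} bounds the cost of level
$l$ by
\[
 Ca^{-2}(l+1)^4\,m_l\log\frac{2q_l}{\delta_l}
 \le Ca^{-2}(l+1)^52^{-l/2}M\log\frac{2+r^\nu/a}\delta .
\]
These bounds are summable in $l$.

(b) The accuracy follows from (a), \eqref{eq:lebesgue} and the choice of $c_2$. At
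scale $r=c_2a^{1/\nu}$ the set $A$ has profile $(CM,CJ)$, and $r^\nu/a\le1$. So (a)
also gives the cost.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper-order} and Corollary~\ref{cor:order}}

\begin{proof}[Proof of Theorem~\ref{thm:upper-order}]
Apply Proposition~\ref{prop:fit}(b) to each phase, conditionally on the earlier
ones. With probability at least $1-\delta$, all calls of $\Fit$ are accurate, and we
work on this event. If $A_j\supseteq\Sr_{T+}(f)$, then $A_j$ contains a maximizer, so
$|\widehat\Delta_j-\Delta_f|\le2a_j$ on $A_j$. It follows that
$\Sr_{T+}(f)\subseteq A_{j-1}\subseteq\Sr_{T+5a_j}(f)$. By induction,
\[
 \Sr_{T+}(f)\subseteq A_j\subseteq\Sr_{T+10a_j}(f)\qquad(0\le j<j_0).
\]
As $2a_0=\eta/2$, the output is correct.

If $j<j_0$ and $a_j\le u_0/20$, then $T+10a_j\le u_0$, and the covering condition gives
\[
 \Nc(A_j,ta_j^{1/\nu})\le CK\bigl[1+(T+a_j)^{d/\alpha}a_j^{-d/\nu}t^{-d}\bigr],
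 \qquad t\ge1 .
\]
In the other phases $a_j$ is bounded below by a constant, so the same inequality
holds because $\X$ is bounded. If $\alpha\le\nu$, then $a_j^{d/\alpha-d/\nu}\le1$. If
$\alpha>\nu$, then
$a_j^{d/\alpha-d/\nu}\le C\eta^{d/\alpha-d/\nu}\le CT^{d/\alpha}\eta^{-d/\nu}$. In both
cases,
\[
 (T+a_j)^{d/\alpha}a_j^{-d/\nu}\le C\bigl(1+T^{d/\alpha}\eta^{-d/\nu}\bigr).
\]
Hence $A_j$ has profile $(CKT^{d/\alpha}\eta^{-d/\nu},CK)$ at scale $a_j^{1/\nu}$. As a
subset of $\X$, it also has profile $(C\eta^{-d/\nu},C)$. For either pair $(M,J)$,
phase $j$ costs at most
\[
 C(j+1)4^{-j}\eta^{-2}\bigl[M\log(1/\delta)+J\log(J/\delta)\bigr].
\]
Summing over $j$ gives the right side of~\eqref{eq:upper}. Stopping HARP if it is
about to exceed this number makes the budget deterministic, and changes nothing on
our event.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
In both cases $\eta\le T^{\nu/\alpha}$, because $T\le1$ and $\log(2K)\ge1$. The lower
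bounds thus follow from Theorem~\ref{thm:lower-order}. If $KT^{d/\alpha}\ge1$, the
first expression in~\eqref{eq:upper} gives the upper bound. Otherwise we use the
second, and it is enough to show that $\log(2K)\le CT^{d/\alpha}\eta^{-d/\nu}$. For even
$\alpha\le\nu$ this is assumed. For $\alpha>\nu$,
\[
 \log(2K)\le\log(2T^{-d/\alpha})\le CT^{d/\alpha-d/\nu}\le CT^{d/\alpha}\eta^{-d/\nu}.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:supnorm}}

For $w\in C_c^\infty(\R^d)$ put $w_h=h^{-d}w(\cdot/h)$ and
$\beta(w)^2=(2\pi)^{-d}\int|1-\widehat w(\omega)|^2|\omega|^{-2s}d\omega$. Fourier
inversion and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:bias}
 \sup|w_h*f-f|\le\beta(w)h^\nu|f|_s\le\sqrt{c_k}\,\beta(w)h^\nu\|f\|_k .
\end{equation}

\begin{lemma}\label{lem:filter}
For every $\gamma>0$ there is a real $w\in C_c^\infty(\R^d)$ such that $w*P=P$ for all
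$P\in\Pol$, $\|w\|_{L^2}^2\le(1-\theta)\phi_0+\gamma$, and
$\beta(w)^2\le\theta\phi_0+\gamma$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:supnorm}]
The case $b=0$ is trivial, so let $b>0$. For the lower bound, take the bumps of
Lemma~\ref{lem:bump} with height $(1+\gamma)a$ and limiting norm $(1-\gamma)b$. Apply
Lemma~\ref{lem:test} with $f=0$, $U=A$ and $E_z=\{\widehat f(z)>0\}$, and let
$\gamma\to0$.

For the upper bound, fix $\gamma>0$ with $\zeta=1-\theta-4\gamma>0$. Take $w$ from
Lemma~\ref{lem:filter}, with support in $[-\varrho,\varrho]^d$, and fix
$\Lambda\ge\max\{1,\varrho\}$. In this proof $C$ may also depend on $b,\gamma,w$ but not
on $\Lambda$, whereas $C'$ may depend on $\Lambda$ as well. All claims are for $a$ and
$\delta$ below thresholds that do not depend on $f$. Define $h$ and $r$ by
\[
 \sqrt{c_k}\,\beta(w)\,b\,h^\nu=\theta a,\qquad r=\Lambda h .
\]
Let $\mathcal Q$ be the grid cubes of side $r$ that meet $A$. Since $A$ is compact,
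$|\mathcal Q|\le(\vol(A)+o(1))r^{-d}$. Call $Q\in\mathcal Q$ \emph{interior} if the
concentric cube $3Q$ lies in $\X$. Every other cube lies within distance $Cr$ of
$\partial\X$, so by Assumption~\ref{as:boundary} there are $o(r^{-d})$ of them.

\emph{Stage 1: coarse fit.}
Run $\Interp(A,r,a',\delta/4)$, where $a'$ is the fixed multiple of $a$ chosen below.
The set $A$ has profile $(Cr^{-d},C)$ at scale $r$, so the cost is at most
\begin{equation}\label{eq:cost1}
 Ca^{-2}(\Lambda^{-d}h^{-d}+1)\log(C'/\delta).
\end{equation}
From now on we condition on the data of this stage and assume that it is accurate.
For an interior cube, $\widehat P_Q$ is a uniquely determined polynomial in $\Pol$.
Put $R_Q=f-\widehat P_Q$. If $P$ attains $e(3Q)$, then
$|\widehat P_Q-P|\le a'+De(3Q)$ on $Q$. The supremum norms on $Q$ and $3Q$ are
equivalent on $\Pol$, so
\begin{equation}\label{eq:RQ}
 \sup_{3Q}|R_Q|\le C_2\bigl(a'+e(3Q)\bigr)
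\end{equation}
with $C_2\ge1$ depending only on $d$ and $s$. Choose $a'=\gamma a/(4C_2\|w\|_{L^1})$,
and note that $\|w\|_{L^1}\ge\int w=1$.

Call an interior cube \emph{quiet} if $e(3Q)\le a'$. For a quiet cube,
$\sup_{3Q}|R_Q|\le\gamma a/(2\|w\|_{L^1})<a$. The cubes $3Q$ form $3^d$ families with
disjoint interiors, so Lemma~\ref{lem:local} gives $\sum_Qe(3Q)^2\le C'a^2$. Hence at
most $C'$ interior cubes are not quiet.

We also need equicontinuity. For an interior cube with center $x_Q$, consider
$y\mapsto R_Q(x_Q+hy)/a$ on $[-3\Lambda/2,3\Lambda/2]^d$. This function is bounded by
$C'$, by~\eqref{eq:RQ}. Its $H^s$ seminorm is at most $Ch^\nu|f|_s/a\le C$, because the
seminorm vanishes on $\Pol$. By~\eqref{eq:BH} below, it is the sum of a function of
$H^s$ norm at most $C'$ and a polynomial in $\Pol$, which is then also bounded by
$C'$. By Sobolev embedding, these rescaled residuals are equicontinuous, uniformly
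in $Q,f,a,\delta$. In particular, there is a deterministic set $Y_Q\subset Q$ of at
most $C'$ points such that every $x\in Q$ has some $x'\in Y_Q$ with
$|R_Q(x)-R_Q(x')|\le\gamma a$.

\emph{Stage 2: screening.}
Let $n_0$ be the least $d$th power of an integer with
\[
 n_0\ge2(1+2\gamma)\,\sigma^2(\Lambda+2\varrho)^d\,\|w\|_{L^2}^2\,(\zeta a)^{-2}\log(1/\delta).
\]
For each interior $Q$ in turn, let $Q^+\subseteq3Q$ be the concentric cube of side
$(\Lambda+2\varrho)h$. Divide it into $n_0$ equal cubes, and evaluate once at each
center $x_i$. For $x\in Y_Q$ form
\[
 H_Q(x)=\frac{\vol(Q^+)}{n_0}\sum_{i=1}^{n_0}w_h(x-x_i)\bigl(y_i-\widehat P_Q(x_i)\bigr).
\]
Flag $Q$ if $|H_Q(x)|>2\gamma a$ for some $x\in Y_Q$. Also flag every cube that is not
interior.

Write $H_Q(x)$ as a signal plus a noise term. The signal is a Riemann sum for
$(w_h*R_Q)(x)$, since $w_h(x-\cdot)$ is supported in $Q^+$. As $n_0\to\infty$, the
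boundedness and equicontinuity above show that its error is eventually at most
$\gamma a/2$. The noise is sub-Gaussian with variance proxy
\[
 \frac{\sigma^2\vol(Q^+)^2}{n_0^2}\sum_iw_h(x-x_i)^2
 =(1+o(1))\frac{\sigma^2(\Lambda+2\varrho)^d\|w\|_{L^2}^2}{n_0}
 \le\frac{(\zeta a)^2}{2(1+\gamma)\log(1/\delta)} .
\]
So its absolute value reaches $\zeta a$ with probability at most $2\delta^{1+\gamma}$,
and reaches $\gamma a$ with probability at most $2\delta^{\gamma^2}$. Both bounds hold
conditionally on the cubes screened earlier.

Suppose that $|R_Q|>a$ somewhere on an interior cube $Q$. Then $|R_Q(x')|>(1-\gamma)a$
for some $x'\in Y_Q$. Since $w_h$ reproduces $\widehat P_Q$, inequality~\eqref{eq:bias}
gives $|w_h*R_Q-R_Q|\le\theta a$. The signal at $x'$ thus exceeds
$(1-\theta-2\gamma)a=(\zeta+2\gamma)a$ in absolute value, and $Q$ stays unflagged with
probability at most $2\delta^{1+\gamma}$. Such a cube is not quiet, so there are at
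most $C'$ of them. Except with probability $C'\delta^{1+\gamma}\le\delta/4$, we
therefore have $|f-\widehat P_Q|\le a$ on every unflagged cube.

On a quiet cube the signal is at most $\gamma a$ in absolute value. Such a cube is
flagged with conditional probability at most $C'\delta^{\gamma^2}$. If more than
$r^{-d}/\Lambda$ cubes are flagged, then at least $r^{-d}/(2\Lambda)$ of them are quiet.
A union bound over subsets of $\mathcal Q$ bounds the probability of this by
\[
 2^{|\mathcal Q|}\bigl(C'\delta^{\gamma^2}\bigr)^{r^{-d}/(2\Lambda)}
 \le\Bigl[2^C\bigl(C'\delta^{\gamma^2}\bigr)^{1/(2\Lambda)}\Bigr]^{r^{-d}}
 \le\delta^{\gamma^2r^{-d}/(4\Lambda)}\le\frac\delta4 .
\]
In that case the procedure stops and returns an arbitrary output.

\emph{Stage 3: repair.}
Otherwise, let $A'$ be the part of $A$ that lies in flagged cubes. Each cube is
covered by $C\Lambda^d$ balls of radius $h$. For $t\ge1$ we thus have
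\[
 \Nc(A',th)\le C\min\{\Lambda^{-1}h^{-d},\,(th)^{-d}+1\}
 \le C\bigl(\Lambda^{-1/2}h^{-d}t^{-1/2}+1\bigr).
\]
If $A'$ is nonempty, run $\Fit(A',a,\delta/4)$. The ratio $h/a^{1/\nu}$ does not depend
on $\Lambda$, so the cost is at most
\begin{equation}\label{eq:cost3}
 Ca^{-2}(\Lambda^{-1/2}h^{-d}+1)\log(1/\delta).
\end{equation}
Return this estimate on $A'$, and the polynomials $\widehat P_Q$ on the rest of $A$.
The four failure probabilities add up to at most $\delta$.

\emph{Total cost.}
Stage~2 uses at most $|\mathcal Q|n_0$ evaluations, and all three cost bounds are
deterministic. With~\eqref{eq:cost1}, \eqref{eq:cost3} and the definition of $h$, we
obtain
\[
 \limsup_{a,\delta\to0}\frac{n_\infty(A,b;a,\delta)}{\sigma^2a^{-p}\log(1/\delta)}
 \le\Bigl(1+\frac{2\varrho}\Lambda\Bigr)^d\,\frac{2(1+2\gamma)\|w\|_{L^2}^2}{\zeta^2}
 \Bigl(\frac{\sqrt{c_k}\,\beta(w)\,b}\theta\Bigr)^{d/\nu}\vol(A)+\frac C{\sqrt\Lambda}.
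\]
Let $\Lambda\to\infty$ and then $\gamma\to0$. By Lemma~\ref{lem:filter}
and~\eqref{eq:kappa}, the resulting bound is $\kappa b^{d/\nu}\vol(A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
The first inequality is Theorem~\ref{thm:lower-exact}, and a monotone function has
at most countably many jumps. It remains to bound the upper limit. Below,
$\|\cdot\|_\infty$ is the supremum norm on $\X$.

\emph{Procedure.}
Fix $\gamma\in(0,1)$ and $0<\epsilon\le\min\{1,u_0/6\}$. By the Arzel\`a--Ascoli theorem,
$\F$ has a finite $\epsilon$-net $\{f_i\}\subseteq\F$ for $\|\cdot\|_\infty$. Let $g_i$ be
the element of least norm $\|\cdot\|_k$ in the closed convex set
$\mathcal C_i=\{g:\|g\|_k<\infty,\ \|g-f_i\|_\infty\le3\epsilon\}$. Put
\[
 b_i=\bigl(B^2-\|g_i\|_k^2\bigr)^{1/2},\qquad A_i=\Sr_{(T+6\epsilon)+}(f_i),\qquad
 A_i'=\Sr_{(6\epsilon)+}(f_i).
\]
Run $\Fit(\X,\epsilon,\delta/3)$ and select the $f_i$ closest to its output. If the fit
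is accurate, then $f\in\mathcal C_i$. This has two consequences. First,
$|\Delta_f-\Delta_{f_i}|\le6\epsilon$, so $A_i\supseteq\Sr_T(f)$ and $A_i'$ contains the
maximizers of $f$. Second, the minimality of $g_i$ gives
$\langle g_i,f-g_i\rangle_k\ge0$, so
\[
 \|f-g_i\|_k^2\le\|f\|_k^2-\|g_i\|_k^2\le b_i^2 .
\]

We can observe $f-g_i$ by subtracting $g_i(x_t)$ from $y_t$. Use
Theorem~\ref{thm:supnorm} twice, each time with error probability $\delta/3$. Estimate
$f-g_i$, and hence $f$, on $A_i$ with norm bound $b_i$ and accuracy $(1-\gamma)\eta/2$.
Then estimate $f$ on $A_i'$ with norm bound $B$ and accuracy $\gamma\eta/2$. The
supremum of the second estimate is within $\gamma\eta/2$ of $f^\star$. We thus know
$\Delta_f$ to within $\eta/2$ on $A_i$, and the sets~\eqref{eq:output} are correct.

The initial fit costs $O(\log(1/\delta))$ for fixed $\epsilon$. The covering condition
gives $\vol(A_i')\le CK\epsilon^{d/\alpha}$. As the net is finite,
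\begin{equation}\label{eq:netcost}
 \limsup_{\eta,\delta\to0}\frac{\nall(\eta,T,\delta)}{N_*(\eta/2,\delta)}
 \le(1-\gamma)^{-p}\,\Omega_\epsilon+C\gamma^{-p}K\epsilon^{d/\alpha},\qquad
 \Omega_\epsilon=\max_ib_i^{d/\nu}\vol(A_i).
\end{equation}

\emph{Removing the net.}
We claim that $\Omega:=\limsup_{\epsilon\to0}\Omega_\epsilon\le W_K(T+)$. Take
$\epsilon_n\to0$ with $\Omega_{\epsilon_n}\to\Omega$, and let $(f^{(n)},g^{(n)})$ be the
pair $(f_i,g_i)$ that attains $\Omega_{\epsilon_n}$. Since $\|g^{(n)}\|_k\le B$, along a
subsequence $g^{(n)}$ converges weakly and uniformly to some $g$. Then $f^{(n)}\to g$
uniformly, and $\|g\|_k\le\liminf\|g^{(n)}\|_k$. For any $T'>T$ and all large $n$, we
have $\Sr_{(T+6\epsilon_n)+}(f^{(n)})\subseteq\Sr_{T'}(g)$. Hence
\[
 \Omega\le\bigl(B^2-\|g\|_k^2\bigr)^{d/(2\nu)}\vol\bigl(\Sr_{T'}(g)\bigr).
\]
If $\|g\|_k=B$, the claim follows. Otherwise, take $t>1$ with $t\|g\|_k\le B$. For each
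$u\in(0,u_0]$, we have $\Sr_{u+}(tg)=\Sr_{(u/t)+}(g)\subseteq\Sr_{u+}(f^{(n)})$ for large
$n$. So $tg\in\F$. Since $\Sr_{tT'}(tg)=\Sr_{T'}(g)$,
\[
 \bigl(B^2-t^2\|g\|_k^2\bigr)^{d/(2\nu)}\vol\bigl(\Sr_{T'}(g)\bigr)\le W_K(tT').
\]
Letting $t\downarrow1$ gives $\Omega\le W_K(T'+)$, and letting $T'\downarrow T$ proves the
claim. Finally, let $\epsilon\to0$ and then $\gamma\to0$ in~\eqref{eq:netcost}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:W}}

\begin{proof}
The upper bound follows from the covering condition at $u=T$. For the lower bound we
spend few balls on the peak and use the others for separate plateaus. Let
$K'=\lceil\sqrt K\rceil$ and $\mu=(2\sqrt d/c_\rho)^\alpha(K')^{-\alpha/d}$. By
Lemma~\ref{lem:power}(b), for every $u>0$ the set $\{\mu|y|^\alpha\le u\}$ is covered by
$K'$ balls of radius $c_\rho u^{1/\alpha}$.

Fix $t\in(0,1)$, and choose $K-K'$ disjoint closed balls of radius $c_\rho t^{1/\alpha}$
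that avoid the origin. Let $\chi$ be smooth, with values in $[0,1]$, supported in
their union, and equal to one on the concentric balls of $t$ times the radius. Put
\[
 G(y)=(1-\chi(y))\,\mu|y|^\alpha+\chi(y)\,t .
\]
If $G(y)\le u<\mu|y|^\alpha$, then $t\le u$ and $y$ lies in one of the chosen balls. So
$\{G\le u\}$ is covered by $K$ balls of radius $c_\rho u^{1/\alpha}$ for every $u>0$.

Let $x^\star$ be an interior point of $\X$. The function
$f(x)=-TG((x-x^\star)/T^{1/\alpha})$ has maximum zero, and by scaling it satisfies the
covering condition. Since $G-\mu|\cdot|^\alpha\in C_c^\infty(\R^d)$,
Lemma~\ref{lem:power}(a) and~\eqref{eq:scaling} give
$\|f\|_k\le C\mu+C_{K,t}T^{1-\nu/\alpha}$. For small $T$ all plateaus lie in $\X$, and
their gap is $tT<T$. For large $K$ we conclude that
\[
 \liminf_{T\to0}\frac{W_K(T)}{T^{d/\alpha}}
 \ge\bigl(B^2-C^2\mu^2\bigr)^{d/(2\nu)}(K-K')\,v_dc_\rho^d\,t^{d+d/\alpha}.
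\]
Let $t\uparrow1$, divide by $K$, and let $K\to\infty$, so that $\mu\to0$.
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
For integer $s$, let $|F|_{s,Q}^2=\sum_{|j|=s}\int_Q|\partial^jF|^2$. Otherwise let
\[
 |F|_{s,Q}^2=\sum_{|j|=\lfloor s\rfloor}\int_Q\int_Q
 \frac{|\partial^jF(x)-\partial^jF(y)|^2}{|x-y|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dy .
\]
The Bramble--Hilbert lemma, for integer and fractional order \citep{dupont1980},
states that on a fixed cube $Q_0$,
\begin{equation}\label{eq:BH}
 \min_{P\in\Pol}\|F-P\|_{H^s(Q_0)}\le C_{Q_0}|F|_{s,Q_0}.
\end{equation}
Since $s>d/2$, the space $H^s(Q_0)$ embeds in a H\"older space. Rescaling the unit cube
to a cube $Q$ of side $r$ gives $e(Q)\le Cr^{s-d/2}|f|_{s,Q}=Cr^\nu|f|_{s,Q}$. For cubes
with disjoint interiors, $\sum_Q|f|_{s,Q}^2\le|f|_{s,\R^d}^2$. By Plancherel's theorem,
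$|f|_{s,\R^d}^2\le C|f|_s^2\le CB^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}

\begin{proof}
Fix $z\in U$, and take all expectations under $P_f$. Put
\[
 X=\sigma^{-2}\sum_{t\le n}\psi(x_t-z)\bigl(y_t-f(x_t)\bigr),\qquad
 Y=\sigma^{-2}\sum_{t\le n}\psi(x_t-z)^2,\qquad v(z)=\mathbb EY .
\]
The sampling rule is the same under all three response surfaces. So the density of
$P_{f\pm\psi(\cdot-z)}$ with respect to $P_f$ is $\exp(\pm X-Y/2)$. The terms of $X$ are
martingale differences, so $\mathbb EX^2=v(z)$. By Jensen's inequality,
\[
 2\delta\ge P_{f+\psi(\cdot-z)}(E_z^c)+P_{f-\psi(\cdot-z)}(E_z)
 \ge\mathbb Ee^{-|X|-Y/2}\ge e^{-\sqrt{v(z)}-v(z)/2}.
\]
This says that $v(z)\ge\lambda(\delta)$. The law $P_f$ does not depend on $z$, so
Fubini's theorem gives
$\lambda(\delta)\vol(U)\le\int_{\R^d}v(z)\,dz=n\sigma^{-2}\|\psi\|_{L^2}^2$.

For the last claim, take $E_z=\{z\in I_{\tau_z}\}$. Under $f-\psi(\cdot-z)$ the gap of $z$
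equals $\tau_z$, so a correct inner set excludes $z$. Under $f+\psi(\cdot-z)$ the gap is
$\tau_z-2\psi(0)<\tau_z-\eta$. Correct sets then have $z\in O_{\tau_z}$ and
$z\notin O_{\tau_z}\setminus I_{\tau_z}$, that is, $z\in I_{\tau_z}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:halve}}

\begin{proof}
The number $m^{(i)}$ of survivors in round $i$ is deterministic and at most $2^{1-i}m$.
Summing over rounds gives the cost. Call a sample mean inaccurate if its error
exceeds $t/4$. Given the earlier rounds, each mean in round $i$ is inaccurate with
probability at most $p_i=2^{-i}\delta/(8q)$. Call a coordinate large if its absolute
value exceeds $t$. There are at most $q$ large coordinates.

Consider a round with $m^{(i)}>4q$. By a union bound and Markov's inequality, except
with probability $(q+4)p_i$, no large survivor has an inaccurate mean and at most
$m^{(i)}/4$ means are inaccurate. Each large survivor then has absolute mean above
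$3t/4$. A survivor with such a mean either exceeds $t/2$ in absolute value or has an
inaccurate mean. There are at most $q+m^{(i)}/4\le m^{(i)}/2$ of these, so all of them
are kept.

In the last round all means are accurate, except with probability $4qp_i$. The total
failure probability is at most $\sum_i8qp_i\le\delta$. Otherwise no large coordinate
is dropped, so the value zero is within $t$ of every dropped coordinate.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:bump} and~\ref{lem:filter}}

Both lemmas approximate the extremal kernel of \citet{tsybakov1998} and
\citet{klemela2001}. This is the real function $\phi\in H^s(\R^d)$ with
$\widehat\phi(\omega)=(1+|\omega|^{2s})^{-1}$. Since $\theta=d/(2s)$, polar coordinates give
\[
 (2\pi)^{-d}\int(1+t|\omega|^{2s})^{-1}d\omega=t^{-\theta}\phi_0,\qquad t>0 .
\]
Evaluating this identity and its derivative at $t=1$ gives $\phi(0)=\phi_0$ and
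$|\phi|_s^2=\theta\phi_0$. Using $1-\widehat\phi=|\omega|^{2s}\widehat\phi$, we obtain
\begin{equation}\label{eq:phi}
 \phi(0)=\phi_0,\qquad \beta(\phi)^2=|\phi|_s^2=\theta\phi_0,\qquad
 \|\phi\|_{L^2}^2=(1-\theta)\phi_0 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
By~\eqref{eq:phi}, the quantity $2c_k^{d/(2\nu)}|\psi|_s^{-d/\nu}\|\psi\|_{L^2}^{-2}$
equals $\kappa$ at $\psi=\phi/\phi_0$. Point evaluation is continuous on $H^s(\R^d)$, in
which $C_c^\infty$ is dense. So there is a real $\psi\in C_c^\infty$ with $\psi(0)=1$ for
which this quantity is at least $(1-\gamma)\kappa$. Let $\psi_a=a\psi(\cdot/h)$, where
$h^\nu=a|\psi|_s/(\sqrt{c_k}\,b)$. Then $\|\psi_a\|_{L^2}^2=a^2h^d\|\psi\|_{L^2}^2$, which
gives the stated inequality.

By~\eqref{eq:scaling} and dominated convergence, $\|\psi_a\|_\HH\to b$. The same formula
shows that the part of this norm coming from frequencies $|\omega|\le h^{-1/2}$ tends
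to zero. The part of $\|F\|_\HH$ coming from $|\omega|>h^{-1/2}$ also tends to zero.
Applying the Cauchy--Schwarz inequality on each of the two ranges gives
$\sup_z|\langle F,\psi_a(\cdot-z)\rangle_\HH|\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Fix an integer $m\ge s$. Take a real $w_0\in C_c^\infty$ with integral one and vanishing
moments of orders $1,\dots,2m-1$, for instance a bump times a suitable polynomial.
Near the origin, $1-\widehat w_0=O(|\omega|^{2m})$ and $1-\widehat\phi=O(|\omega|^{2s})$.
Hence $\widehat\phi-\widehat w_0$ belongs to $E=L^2((1+|\omega|^{-2s})d\omega)$.

The functions $|\omega|^{2m}\widehat\chi$ with $\chi\in C_c^\infty$ are dense in $E$.
Indeed, $C_c^\infty(\R^d\setminus\{0\})$ is dense in $E$, and each of its elements equals
$|\omega|^{2m}\widehat g$ for a Schwartz function $g$. We can approximate $g$ in $H^{2m}$
by $\chi\in C_c^\infty$, and $g\mapsto|\omega|^{2m}\widehat g$ is bounded from $H^{2m}$ to
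$E$.

So $w=w_0+(-\nabla^2)^m\chi$ can be chosen with $\|\widehat w-\widehat\phi\|_E$ arbitrarily
small. Replacing $\chi$ by its real part does not increase this distance. The distance
controls both $\|w-\phi\|_{L^2}$ and $|\beta(w)-\beta(\phi)|$, so~\eqref{eq:phi} gives the
two bounds. Finally, $w$ and $w_0$ have the same moments of order below $2m$, so $w$
reproduces $\Pol$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:power}}

\begin{proof}
(a) Translate so that $x^\star=0$, and let $\chi\in C_c^\infty$ equal one near $\X$. If
$\alpha$ is even, then $\chi|\cdot|^\alpha\in C_c^\infty$. If $\alpha>\nu$, put
$g=(\chi-\chi(2\,\cdot))|\cdot|^\alpha\in C_c^\infty$. Then
$\chi|\cdot|^\alpha=\sum_{j\ge0}2^{-j\alpha}g(2^j\cdot)$. By~\eqref{eq:scaling}, the $j$th
term has norm at most $2^{-j(\alpha-\nu)}\|g\|_\HH$, so the series converges in $\HH$.

(b) The ball lies in a cube of side $K^{1/d}r/\sqrt d$. Divide this cube into
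$\lfloor K^{1/d}\rfloor^d\le K$ equal cubes. Each has side at most $2r/\sqrt d$ and so
lies in a ball of radius $r$.
\end{proof}

\end{document}
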